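# The Natural Means of Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Proper losses can be combined by direct and inverse sums of their superprediction sets, and passing to the inverse loss exchanges the two kinds of sum. We show that these are the extreme cases of one family of operations, indexed by a norm and a concave gauge, which is closed under polarity and composition. We then prove a converse. Every commutative, medial operation on losses that respects nonnegative linear maps is, up to a constant, one of a two-parameter family of power means. The direct and inverse power means form two sides of the parameter square, and the means strictly between these sides cannot be obtained by finitely many direct and inverse sums. It follows that exactly one such operation commutes with the inversion of losses. We also determine all associative operations that respect nonnegative linear maps. No continuity or smoothness is assumed.

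**Keywords:** proper losses, superprediction sets, concave gauges, polars, inverse losses, $M$-sums, power means, associativity.

## 1. Introduction

A learning problem is not specified until a loss has been chosen, so it is useful to know how new losses can be built from old ones. With finitely many outcomes, a proper loss is described by a convex set, its superprediction set. The question is therefore one about operations on convex sets.

Williamson (2014, Propositions 9 and 10), generalising Seeger (1990), studied two families of such operations, the direct and the inverse sums. He computed their support functions and showed that polarity carries one family to the other. Polarity matters here because the polar of a superprediction set induces the inverse loss. The strongest form of these results that we know is due to Williamson and Cranko (2023), who allow any number of summands and treat losses as well as gains.

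These results suggest three questions. Is there anything between the two families? Can a single operation commute with inversion? Which operations are possible at all, if the result should not depend on how the arguments are grouped? This paper answers them for losses. Its main result is the classification in Theorem 6.

> - A monotone norm $\varphi$ and a concave gauge $\mu$ define an operation $\oplus_{\varphi,\mu}$, whose polar is $\oplus_{\varphi^\circ,\mu^\diamond}$. Direct and inverse sums are the cases $\varphi=\|\cdot\|_1$ and $\varphi=\|\cdot\|_\infty$.
> - Power means give operations $*_{q,s}$ for $(q,s)\in[1,\infty]\times[-\infty,1]$. For $1<q<\infty$ they lie outside the algebra generated by direct and inverse sums.
> - Up to a constant, these are all the natural, commutative, medial operations on losses.
> - The natural associative operations are two projections and the corresponding sums with $s\ne0$.
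> - Among natural, commutative, medial operations, only $*_{2,0}$ commutes with inversion.
>
> **Figure 1:** Summary of the results.

There are earlier characterisations of operations on compact convex sets. Gardner et al. (2013) showed that in dimension at least two, with three trivial exceptions, a continuous, $GL(n)$ covariant, associative operation on origin-symmetric sets is $L_p$ addition; see also Milman and Rotem (2015). Like them we use scalar functional equations, an approach that goes back to Bohnenblust (1940). For losses the answer has a second parameter, and the scalar equations identify an operation only on a small family of sets. Most of the work lies in passing from that family to all sets.

Applying a function of several variables coordinatewise is the idea behind the construction of Calderón (1964) and Lozanovskii (1969, 1973) for Banach lattices. Our Theorem 2 is the counterpart of Lozanovskii's duality theorem with convexity and concavity exchanged, and its proof is short. Means of convex bodies that commute with polarity were constructed by Milman and Rotem (2017). On ellipsoids they give the matrix geometric mean, which is not medial (Ando et al., 2004).

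Sections 2 and 3 fix notation. Section 4 introduces the operations and computes their support functions and polars. Section 5 states the classification, and Section 6 concludes. Examples are in Appendix A and proofs are in Appendix B.

## 2. Preliminaries

Products, quotients, powers and inequalities of vectors are taken coordinatewise. In particular, $z>0$ means that every coordinate is positive. The probability simplex is $\Delta^n$, its set of positive points is $\Delta^n_{++}$, and $\mathbf 1=(1,\dots,1)$. We write $\|a\|_r=(\sum_i a_i^r)^{1/r}$ also when $r<1$, $r\neq 0$, with the maximum and minimum at $r=\pm\infty$.

For $t\in\Delta^m_{++}$ the *power mean* is $P_r^t(a):=(\sum_i t_ia_i^r)^{1/r}$. At $r=0,\infty,-\infty$ it is $\prod_i a_i^{t_i}$, the maximum and the minimum respectively. We omit $t$ when the weights are equal.

Throughout, $q\in[1,\infty]$ and $s\in[-\infty,1]$. Their conjugates $q'=q/(q-1)$ and $s'=s/(s-1)$ are taken in the same intervals, with the endpoints exchanged. Hölder's inequality and its reverse give, for $b>0$,

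$$\max_{a\ge0,\ P_q^t(a)\le1}\langle a,b\rangle=P_{q'}^t(b/t),\qquad \inf_{a>0,\ P_s^t(a)\ge1}\langle a,b\rangle=P_{s'}^t(b/t).\tag{1}$$

We use the minimax theorem for a bilinear function on a product of two convex sets, one of them compact (Sion, 1958).

## 3. Gauges, Polars and Proper Losses

The facts in this section are standard; see Penot and Zălinescu (2000) and Williamson and Cranko (2023).

A set $S\subset\mathbb R^n_+\setminus\{0\}$ is of *positive type* if it is nonempty, closed and convex, and $S+\mathbb R^n_+=S$. Let $\mathcal K^n$ be the class of such sets. The *concave support function*, *polar* and *gauge* of $S$ are

$$\sigma_S(p):=\inf_{y\in S}\langle p,y\rangle\quad(p\ge0),\qquad S^\diamond:=\{p\ge0:\sigma_S(p)\ge1\},\qquad\gamma_S:=\sigma_{S^\diamond}.$$

We have $S^\diamond\in\mathcal K^n$, $S^{\diamond\diamond}=S$, and

$$S=\{z\ge0:\gamma_S(z)\ge1\},\qquad\gamma_S(z)=\inf_{p>0}\frac{\langle p,z\rangle}{\sigma_S(p)}.\tag{2}$$

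Every positive, concave, 1-homogeneous function on the open orthant is the restriction of $\gamma_S$ for exactly one $S\in\mathcal K^n$. We call these functions *concave gauges*. They are nondecreasing. The dilate $S/a$ has gauge $a\gamma_S$.

The set $S$ induces the proper loss $\ell_S(p):=\{y\in S:\langle p,y\rangle=\sigma_S(p)\}$, which is the superdifferential of the Bayes risk $\sigma_S$. Its inverse loss is $\ell_{S^\diamond}$ (Williamson, 2014, Corollary 4).

The polar of a concave gauge $\mu$ is $\mu^\diamond(b):=\inf\{\langle a,b\rangle:a>0,\ \mu(a)\ge1\}$. A *monotone norm* is a nondecreasing, convex, 1-homogeneous function $\varphi\colon\mathbb R^m_+\to\mathbb R_+$ that vanishes only at $0$. Its polar $\varphi^\circ(b):=\max\{\langle a,b\rangle:a\ge0,\ \varphi(a)\le1\}$ is also a monotone norm, and $\varphi^{\circ\circ}=\varphi$.

## 4. Operations with Two Gauges

A direct sum adds scaled loss vectors. An inverse sum intersects scaled superprediction sets, which amounts to taking the coordinatewise maximum of scaled loss vectors. Any monotone norm can be used instead. For $y^1,\dots,y^m\in\mathbb R^n_+$, let $\varphi(y^1,\dots,y^m)$ be the vector with $j$th coordinate $\varphi(y^1_j,\dots,y^m_j)$.

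**Definition 1** *Let $\varphi$ be a monotone norm and $\mu$ a concave gauge on $\mathbb R^m_+$. For $S_1,\dots,S_m\in\mathcal K^n$, put*

$$\oplus_{\varphi,\mu}(S_1,\dots,S_m):=\operatorname{cl}\{z:z\ge\varphi(\lambda_1x^1,\dots,\lambda_mx^m),\ x^i\in S_i,\ \lambda>0,\ \mu(\lambda)\ge1\}.\tag{3}$$

**Theorem 2** *The set $S=\oplus_{\varphi,\mu}(S_1,\dots,S_m)$ is of positive type. For $z,p>0$,*

$$\gamma_S(z)=\sup\{\mu(\gamma_{S_1}(y^1),\dots,\gamma_{S_m}(y^m)):y^i>0,\ \varphi(y^1,\dots,y^m)\le z\},\tag{4}$$

$$\sigma_S(p)=\sup\{\mu^\diamond(\sigma_{S_1}(u^1),\dots,\sigma_{S_m}(u^m)):u^i>0,\ \varphi^\circ(u^1,\dots,u^m)\le p\},\tag{5}$$

*and*

$$S^\diamond=\oplus_{\varphi^\circ,\mu^\diamond}(S_1^\diamond,\dots,S_m^\diamond).\tag{6}$$

*Substituting operations $\oplus_{\varphi_i,\mu_i}$ into $\oplus_{\varphi,\mu}$ gives the operation with norm $\varphi(\varphi_1,\dots,\varphi_m)$ and concave gauge $\mu(\mu_1,\dots,\mu_m)$.*

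*Suppose the supremum in (5) is attained at $u$, each $\sigma_{S_i}$ is differentiable at $u^i$, and $\mu^\diamond$ has gradient $\lambda$ at $(\sigma_{S_i}(u^i))_i$. Then $\varphi(\lambda_1\ell_{S_1}(u^1),\dots,\lambda_m\ell_{S_m}(u^m))\in\ell_S(p)$.*

For $\varphi=\|\cdot\|_1$, the set (3) is the closed direct sum $\operatorname{cl}\bigcup_\lambda\sum_i\lambda_iS_i$, and one may take $u^i=p$ in (5). For $\varphi=\|\cdot\|_\infty$, it is the closed inverse sum $\operatorname{cl}\bigcup_\lambda\bigcap_i\lambda_iS_i$, and (5) is a supremal convolution. These two cases are the identities of Williamson (2014, Propositions 9 and 10) in their form for losses.

For weights $t\in\Delta^m_{++}$, define the *$(q,s)$-mean*

$$\mathsf M^{q,s}_t:=\oplus_{P_q^t,P_s^t}.$$

We write $S*_{q,s}T$ for the mean of two sets with equal weights. The corners of the parameter square are familiar:

$$\begin{array}{ll}
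S*_{1,-\infty}T=\tfrac12(S+T)&\text{Minkowski average}\\
S*_{1,1}T=\operatorname{cl}\operatorname{co}(S\cup T)&\text{convex hull of the union}\\
S*_{\infty,-\infty}T=S\cap T&\text{intersection}\\
S*_{\infty,1}T=\{\tfrac12(\gamma_S+\gamma_T)\ge1\}&\text{inverse average.}
\end{array}$$

The general mean is simplest in terms of a Bayes risk in which the expected loss is replaced by a weighted $q$-norm:

$$\sigma^q_S(w):=\inf_{y\in S}\|wy\|_q,\qquad w>0.$$

**Proposition 3** *Define $k$ by $1/k=1/s-1/q$, with $k=0$ if $s=0$, $k=\infty$ at $(q,s)=(1,1)$, and $k=-\infty$ at $(\infty,-\infty)$. If $S=\mathsf M^{q,s}_t(S_1,\dots,S_m)$, then*

$$S^\diamond=\mathsf M^{q',s'}_t(S_1^\diamond,\dots,S_m^\diamond),\tag{7}$$

$$\sigma^q_S=P^t_{-k}(\sigma^q_{S_1},\dots,\sigma^q_{S_m}).\tag{8}$$

The means with $1<q<\infty$ enlarge the existing algebra, even when arbitrary gauges and nested expressions are allowed in it.

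**Proposition 4** *If $1<q<\infty$, no finite composition of direct and inverse sums agrees with $*_{q,s}$ in all dimensions.*

## 5. Natural Operations on Superprediction Sets and Losses

An *$m$-ary operation* $F$ consists of a map $(\mathcal K^n)^m\to\mathcal K^n$ for each $n\ge1$.

**Definition 5** *An operation $F$ is* natural *if, for every matrix $L$ with nonnegative entries and all sets of positive type of the appropriate dimensions,*

$$LS_i\subset T_i\ \text{ for all } i\quad\Longrightarrow\quad LF(S_1,\dots,S_m)\subset F(T_1,\dots,T_m).$$

The inclusion $LS\subset T$ says that $\sigma_T(p)\le\sigma_S(L^\top p)$ for all $p\ge0$. Stochastic matrices describe label noise, and diagonal matrices describe class costs. Naturality thus asks that a comparison of Bayes risks under such changes should hold for the combined losses whenever it holds for their components.

Every $\oplus_{\varphi,\mu}$ is natural, because sublinearity gives $L\varphi(y^1,\dots,y^m)\ge\varphi(Ly^1,\dots,Ly^m)$.

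A binary operation is *medial* if

$$(S*T)*(U*V)=(S*U)*(T*V).$$

For a commutative operation, this says that the combination of four losses does not depend on how they are paired.

**Theorem 6** *A binary operation $*$ is natural, commutative and medial if and only if there are $\kappa>0$, $q\in[1,\infty]$ and $s\in[-\infty,1]$ such that*

$$S*T=\kappa\,(S*_{q,s}T)$$

*for all $n$ and all $S,T\in\mathcal K^n$. The triple $(\kappa,q,s)$ is unique.*

For associative operations, commutativity need not be assumed.

**Corollary 7** *The natural associative binary operations are exactly $S*T=S$, $S*T=T$, and the sums $\oplus_{\|\cdot\|_q,\|\cdot\|_s}$ with $q\in[1,\infty]$ and $s\in[-\infty,1]\setminus\{0\}$.*

**Corollary 8** *Exactly one natural, commutative, medial operation satisfies $(S*T)^\diamond=S^\diamond*T^\diamond$ for all $S$ and $T$. It is*

$$S*_{2,0}T=\operatorname{cl}\Big\{z:z\ge\sqrt{\tfrac12(\lambda^2x^2+\lambda^{-2}y^2)},\ x\in S,\ y\in T,\ \lambda>0\Big\}.$$

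The proof of Theorem 6 has three steps. First, for each positive point and each hyperplane through it with positive normal, we find a functional on sets that is affine with respect to $*$. Second, we compute these functionals on sets whose gauges are power means. On those sets they depend on the point and the hyperplane only through one vector $w$. Third, a fixed point argument shows that the same holds on every set. This forces the functionals to be given by $\sigma^q_S(w)$, and (8) identifies the operation.

## 6. Conclusions

The duality between direct and inverse sums of losses is the boundary case of a duality within one larger family. The power means in that family exhaust, up to a constant, the natural operations that are commutative and medial, and polarity fixes exactly one of them. Formula (5) gives the Bayes risk of each combined loss, and (6) gives its inverse loss in terms of the inverse losses of its components.

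The classification is proved for losses only. We have not treated gains, nor medial operations that are neither commutative nor associative.

## Appendix A. Examples

Let $H_j:=\{z\ge0:z_j\ge1\}$. This is the superprediction set of the constant loss that charges one unit on outcome $j$. It satisfies $\gamma_{H_j}(z)=\sigma_{H_j}(z)=z_j$. In two dimensions, (4) gives

$$\gamma_{H_1*_{q,s}H_2}=2^{1/q}P_s.\tag{9}$$

In particular, $H_1*_{2,0}H_2$ has gauge and Bayes risk $\sqrt{2z_1z_2}$, so it induces a multiple of the boosting loss.

For $a>0$, the set $C_a:=\{z\ge0:\langle a,z\rangle\ge1\}$ induces the cost-sensitive loss of Williamson (2014, Appendix B). By (1) and (4),

$$C_a*_{q,1}C_b=C_{P_{q'}(a,b)}.$$

Thus the side $s=1$ of the square combines the vectors $a$ and $b$ by a coordinatewise power mean.

## Appendix B. Proofs

### B.1 Operations with two gauges

**Proof (Theorem 2)** Let $K$ be the set of tuples $y=(\lambda_1x^1,\dots,\lambda_mx^m)$ occurring in (3). It is convex, because $\mu$ is concave and $\alpha S_i+\beta S_i=(\alpha+\beta)S_i$ for $\alpha,\beta>0$.

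Let $b(z)$ be the right side of (4). It is finite, positive, 1-homogeneous and concave. Hence it is the gauge of the set $T=\operatorname{cl}\{z>0:b(z)>1\}\in\mathcal K^n$. If $b(z)>1$, take $y^i$ with objective value above $1$, and put $\lambda_i=\gamma_{S_i}(y^i)$ and $x^i=y^i/\lambda_i$. This shows that $z\in S$. Conversely, suppose $z\ge\varphi(y)$ with $y\in K$. The vectors $y^i+\varepsilon\mathbf 1$ show that $b(z+\varepsilon\varphi(\mathbf 1)\mathbf 1)\ge1$, so $z\in T$. Thus $S=T$, which proves (4).

Let $U_p:=\{u\ge0:\varphi^\circ(u^1,\dots,u^m)\le p\}$, a compact convex set. Since $\varphi^{\circ\circ}=\varphi$, the minimax theorem gives

$$\sigma_S(p)=\inf_{y\in K}\max_{u\in U_p}\sum_i\langle u^i,y^i\rangle=\max_{u\in U_p}\ \inf_{\lambda>0,\ \mu(\lambda)\ge1}\sum_i\lambda_i\sigma_{S_i}(u^i)=\max_{u\in U_p}\mu^\diamond\big((\sigma_{S_i}(u^i))_i\big).$$

The objective is nondecreasing and homogeneous, so restricting to $u>0$ does not change its supremum. This proves (5). The right side of (5) is formula (4) for the right side of (6), and $\sigma_S=\gamma_{S^\diamond}$, so (6) follows. The composition rule follows by substituting (4) into itself.

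For the last assertion, the gradient of the objective at $u$ is $y=(\lambda_i\ell_{S_i}(u^i))_i$. It lies in $\operatorname{cl}K$, so $\varphi(y)\in S$. Optimality of $u$ and Euler's identity give

$$\langle p,\varphi(y)\rangle=\max_{v\in U_p}\sum_i\langle v^i,y^i\rangle=\sum_i\langle u^i,y^i\rangle=\sigma_S(p).\qquad\blacksquare$$

**Proof (Proposition 3)** To obtain (7), use (1) in (5) and substitute $u^i=t_iv^i$.

For (8), put $d_i=\sigma^q_{S_i}(w)>0$. Since $\|wP^t_q(y^1,\dots,y^m)\|_q=P^t_q((\|wy^i\|_q)_i)$, we have

$$\sigma^q_S(w)=\inf\{P^t_q(\lambda d):\lambda>0,\ P^t_s(\lambda)\ge1\}.$$

For $q<\infty$, apply the second formula in (1) to $\lambda^q$ with exponent $s/q$. The result is $P^t_{(s/q)'}(d^q)^{1/q}=P^t_{-k}(d)$. For $q=\infty$, a multiple of $1/d$ is optimal, and the value is $P^t_{-s}(d)$. $\blacksquare$

**Proof (Proposition 4)** Put $x=\mathbf 1$, $y=(1,2,\dots,n)$, $S=x+\mathbb R^n_+$ and $T=y+\mathbb R^n_+$. Let $Q_N$ be the set of coordinatewise maxima of $N$ vectors $\alpha x+\beta y$ with $\alpha,\beta\ge0$. It is a closed cone.

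For each finite composition of direct and inverse sums there is an $N$, independent of $n$, with the following property: every point of its value $V$ at $(S,T)$ dominates a point of $V\cap Q_N$. This follows by induction. The sum of elements of $Q_N$ and $Q_{N'}$ lies in $Q_{NN'}$, their maximum lies in $Q_{N+N'}$, and the property passes to closures by compactness. In particular, every minimal point of $V$ lies in $Q_N$.

The norm $\|\cdot\|_q$ is minimised over $S*_{q,s}T$ at $z=P_q(\lambda_1x,\lambda_2y)$, where $\lambda>0$ is proportional to $(\|x\|_q,\|y\|_q)^{-q/(q-s)}$. This $z$ is a minimal point. The sequence $j\mapsto z_j$ is strictly convex, so no three points $(j,z_j)$ are collinear. Hence $z\notin Q_N$ when $n>2N$. $\blacksquare$

### B.2 Consequences of naturality

The inclusion $LS\subset T$ is equivalent to $\gamma_T(Lz)\ge\gamma_S(z)$ for all $z>0$, and also to $L^\top T^\diamond\subset S^\diamond$. Hence the *conjugate* operation $(S^\diamond*T^\diamond)^\diamond$ is natural whenever $*$ is. A natural operation is monotone under inclusion. It commutes with positive diagonal matrices and with permutation matrices.

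For a natural binary operation, define $\nu\colon(0,\infty)^2\to(0,\infty)$ by

$$[1/a,\infty)*[1/b,\infty)=[1/\nu(a,b),\infty).$$

This function is nondecreasing and 1-homogeneous, and therefore continuous. The conjugate operation has scalar function $1/\nu(1/a,1/b)$.

We write $S_l\to S$ if $\gamma_{S_l}\to\gamma_S$ pointwise on the open orthant. By concavity, this convergence is locally uniform.

**Lemma 9** *Let $*$ be a natural binary operation.*

*(i) For $x,p>0$,*

$$\gamma_{S*T}(x)\ge\nu(\gamma_S(x),\gamma_T(x)),\qquad\frac1{\sigma_{S*T}(p)}\le\nu\Big(\frac1{\sigma_S(p)},\frac1{\sigma_T(p)}\Big).\tag{10}$$

*In particular, $(S/a)*(S/b)=S/\nu(a,b)$.*

*(ii) If $\nu(a,b)$ is identically $a$, $b$, $\max(a,b)$ or $\min(a,b)$, then $S*T$ is respectively $S$, $T$, $\operatorname{cl}\operatorname{co}(S\cup T)$ or $S\cap T$.*

*(iii) If $S_l\to S$ and $T_l\to T$, then $S_l*T_l\to S*T$.*

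*(iv) Let $F$ be any natural $m$-ary operation, and let $\mu_F$ be the gauge of $F(H_1,\dots,H_m)\in\mathcal K^m$. If the gauges $\gamma_{S_i}$ depend on pairwise disjoint sets of coordinates, then $\gamma_{F(S_1,\dots,S_m)}=\mu_F(\gamma_{S_1},\dots,\gamma_{S_m})$ on the open orthant.*

**Proof** For (i), apply naturality to the maps $a\mapsto ax$ and $z\mapsto\langle p,z\rangle$. For dilates of one set, and in each case of (ii), the two inequalities in (10) give the two required inclusions.

For (iii), let $L=I+\delta\mathbf 1\mathbf 1^\top$ with $\delta>0$. Then $Lz\ge z$ for $z\ge0$, and $L\Delta^n$ is a compact subset of the open orthant. Uniform convergence on that set gives numbers $c_l\to1$ such that $c_lLS_l\subset S$ and $c_lLS\subset S_l$, and likewise for $T$. For $z>0$ and small $\delta$, naturality yields

$$c_l^{-1}\gamma_{S*T}(L^{-1}z)\le\gamma_{S_l*T_l}(z)\le c_l\gamma_{S*T}(Lz).$$

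Let $l\to\infty$ and then $\delta\to0$.

For (iv), partition the coordinates into sets $J_i$ such that $\gamma_{S_i}$ depends only on those in $J_i$. Fix $z>0$ and put $a_i=\gamma_{S_i}(z)$. The matrix with columns $z\mathbf 1_{J_i}/a_i$ maps $H_i$ into $S_i$ and $a$ to $z$. This gives $\gamma_{F(S_1,\dots,S_m)}(z)\ge\mu_F(a)$. The matrix whose $i$th row is a supergradient of $\gamma_{S_i}$ at $z$ is nonnegative, and it maps $S_i$ into $H_i$ and $z$ to $a$. This gives the reverse inequality. $\blacksquare$

For a commutative medial operation and a list $X$ of length $2^l$, let $[X]$ be the product obtained by repeatedly combining adjacent pairs. It does not depend on the order of the list. Indeed, by induction one may permute within each half, mediality exchanges the two middle quarters, and these permutations generate the symmetric group.

**Lemma 10** *If $\nu\colon(0,\infty)^2\to(0,\infty)$ is nondecreasing, 1-homogeneous, commutative and medial, and $\nu(1,1)=1$, then $\nu=P_k$ for some $k\in[-\infty,\infty]$.*

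**Proof** If $\nu(a,b)=\nu(a,b')$, then in a list with an entry $a$, any other entry $b$ can be replaced by $b'$ without changing the product.

Suppose $\nu(1,b)=1$ for some $b\ne1$. Then $\nu(1,b)=\nu(1,1)$ and $\nu(b,b^2)=\nu(b,b)$, so

$$\nu(1,b^2)=[1,1,b^2,b^2]=[1,b,b^2,b^2]=[1,b,b,b]=[1,1,1,1]=1.$$

Iteration and monotonicity show that $\nu=\min$ if $b>1$, and that $\nu=\max$ if $b<1$.

Otherwise $\nu(a,b)$ lies strictly between $a$ and $b$ whenever $a\ne b$. The products $[a,b,\dots,b]$ converge monotonically, as the length grows, to a solution $u$ of $\nu(u,b)=u$. Their limit is therefore $b$. The replacement rule now shows that $\nu(a,b)=\nu(a,b')$ implies $b=b'$, so $\nu$ is strictly increasing.

A continuous, strictly increasing, commutative, medial function with $\nu(a,a)=a$ is a quasi-arithmetic mean (Aczél, 1948). A homogeneous quasi-arithmetic mean is a power mean (Hardy et al., 1952, Theorem 84). $\blacksquare$

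### B.3 The classification

In Lemmas 11–13, the operation $*$ is natural, commutative and medial, and $\nu=P_k$ with $0\le k<\infty$. By Lemma 9(i), $S*S=S$. Put $\psi(a)=a^k$ if $k>0$ and $\psi(a)=\log a$ if $k=0$.

A *contact element* is a pair $c=(x,\pi)$ with $x>0$ and $\pi\in\Delta^n_{++}$. Its normal is $p=\pi/x$, so $\langle p,x\rangle=1$. Define

$$\Pi_S(x):=\{\pi\in\Delta^n:\gamma_S(z)\le\gamma_S(x)\langle\pi/x,z\rangle\ \text{ for all }z>0\}.$$

This is a rescaling of the superdifferential of $\gamma_S$ at $x$, so it is nonempty, compact and convex. The map $(S,x)\mapsto\Pi_S(x)$ has closed graph.

We call $S$ *tangent at $c$* if $\pi\in\Pi_S(x)$, or equivalently if $\gamma_S(x)\sigma_S(p)=1$. By (2) and (10), the product of two sets tangent at $c$ is tangent at $c$.

The next lemma is a sandwich theorem of the kind proved for semigroups by Kaufman (1966).

**Lemma 11** *For every contact element $c$ there is a function $f_c\colon\mathcal K^n\to\mathbb R$ such that*

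$$f_c(S*T)=\tfrac12\big(f_c(S)+f_c(T)\big),\qquad\psi(\gamma_S(x))\le f_c(S)\le\psi(1/\sigma_S(p)).\tag{11}$$

**Proof** Denote the two bounds by $g(S)\le h(S)$. For a list $X$, write $g(X)$ and $h(X)$ for the sums over its entries. If $X$ has length $N=2^l$, then (10) gives

$$g(X)\le Ng([X])\le Nh([X])\le h(X).$$

Thus $g(X)\le h(Y)$ whenever $X$ and $Y$ have length $N$ and $[X]=[Y]$.

By Tychonoff's theorem, it suffices to solve any finite set of the equations $f(S)+f(T)-2f(S*T)=0$ in the box $g\le f\le h$. Suppose this is impossible. By separation, some linear combination of their left sides is strictly positive on the box. Only finitely many coordinates are involved, so by compactness we may perturb the coefficients to rationals and then scale them to integers.

The combination then has the form $f(X)-f(Y)$, where the list $Y$ arises from $X$ by exchanging pairs $(S,T)$ with pairs $(S*T,S*T)$, in either direction. Using $+$ for concatenation and ignoring order, write $X=X_0+R$ and $Y=Y_0+R$, where $X_0$ and $Y_0$ have no common member. They have the same nonzero length. Taking $f=g$ on $X_0$ and $f=h$ on $Y_0$ gives $g(X_0)>h(Y_0)$.

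In any list of length $2^l$, replacing a sublist $X_0+R$ by $Y_0+R$ leaves the product unchanged. For large $l$, form a list of that length from $j$ copies of $X_0$, one copy of $R$, and fewer than $|X_0|$ copies of a fixed set. Replace the copies of $X_0$ by $Y_0$ one at a time. The first paragraph gives $jg(X_0)\le jh(Y_0)+O(1)$. Since $j\to\infty$ with $l$, this is a contradiction. $\blacksquare$

Fix one such $f_c$ for every $c$. No regularity in $c$ is assumed. If $S$ is tangent at $c$, then $f_c(S)=\psi(\gamma_S(x))$. By (2) and (11),

$$\psi(\gamma_S(x))=\inf_{\pi\in\Delta^n_{++}}f_{(x,\pi)}(S),\tag{12}$$

so these functionals determine $S$.

By Lemma 9(i), $f_c(S/a)$ is midpoint affine as a function of $\psi(a)$. It is locally bounded, and hence affine. The bounds in (11) then give

$$f_c(S/a)=a^kf_c(S)\ \text{ if }k>0,\qquad f_c(S/a)=f_c(S)+\log a\ \text{ if }k=0.\tag{13}$$

**Lemma 12** *There are $q\in[1,\infty]$ and $s\in[0,1]$, independent of $n$ and related to $k$ as in Proposition 3, with the following property. For $c=(x,\pi)$, let $w(c):=\pi^{1/q}/x$, and let $E^c$ be the set with gauge $z\mapsto P^\pi_s(z/x)$. Then for all contact elements $c$ and $\tilde c$,*

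$$f_{\tilde c}(E^c)=\sum_j\pi_j\,\psi\big(w_j(c)/w_j(\tilde c)\big).\tag{14}$$

Note that $E^c$ depends continuously on $c$, and that $\gamma_{E^c}(x)=1$ and $\Pi_{E^c}(x)=\{\pi\}$. By (1), $\sigma_{E^c}(u)=P^\pi_{s'}(u/p)$.

**Proof** *The case $k>0$.* Let $\mu$ be the gauge of $H_1*H_2\in\mathcal K^2$. Lemma 9(iv), in dimensions two and four, shows that $\mu$ is commutative and medial. By Lemma 10 it is a multiple of some $P_s$. Concavity gives $s\le1$. The bound $\mu\ge P_k$ from (10) gives $s>0$.

For $a>0$, let $E_a$ be the set with gauge $\|az\|_s$. By Lemma 9(iv), it is an iterated product of the sets $H_j/(b_ja_j)$, for suitable constants $b_j>0$. Hence (11) and (13) give numbers $d_j$, depending on $c$, such that

$$\|ax\|_s^k\le f_c(E_a)=\sum_jd_ja_j^k\le\|p/a\|_{s'}^{-k}\qquad(a>0).$$

At $a=\pi^{1/s}/x$, the set $E_a$ is tangent at $c$, so the first inequality is an equality. Comparing gradients in $a$ at this point yields

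$$d_j=x_j^k\pi_j^{-k\theta},\qquad\theta:=1/s-1/k.$$

Letting $a$ tend to the $j$th basis vector gives $x_j^k\le d_j\le p_j^{-k}$. Taking $n=2$, we conclude that $0\le\theta\le1$. Put $q=1/\theta$, so that $d_j=w_j(c)^{-k}$. Since $E^c=E_a$ for $a=\pi^{1/k}w(c)$, formula (14) follows.

*The case $k=0$.* Put $s=0$. For $t\in\Delta^n_{++}$ with dyadic rational coordinates, let $F_t(S_1,\dots,S_n)$ be the product of a list containing $S_j$ in proportion $t_j$. This is well defined because $S*S=S$, and it is natural. By (11)–(13), dividing each $S_j$ by $a_j$ divides this product by $\prod_ja_j^{t_j}$. Since $F_t$ commutes with positive diagonal matrices, the set $D_t:=F_t(H_1,\dots,H_n)$ has gauge

$$\gamma_{D_t}(z)=e^{\eta(t)}\prod_jz_j^{t_j}\tag{15}$$

for some symmetric function $\eta$.

Applying (10) with $x=\mathbf 1$ and $p=t$ gives

$$0\le\eta(t)\le\operatorname{Ent}(t):=-\sum_jt_j\log t_j.$$

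Also $D_t*D_u=D_{(t+u)/2}$, so (10) shows that $\eta$ is midpoint concave on the dyadic points. Being bounded, it is locally Lipschitz there, and it extends continuously to $\Delta^n_{++}$.

Lemma 9(iv), applied to $F_t(H_1,\dots,H_{n-1},F_{(\lambda,1-\lambda)}(H_n,H_{n+1}))$, gives

$$\eta(t_1,\dots,t_{n-1},\lambda t_n,(1-\lambda)t_n)=\eta(t)+t_n\eta(\lambda,1-\lambda).$$

This holds first for dyadic arguments, and then by continuity. Extend $\eta$ to the closed simplices by deleting zero coordinates. The identity persists, and the bound $0\le\eta\le\operatorname{Ent}$ shows that $\eta$ is continuous on $\Delta^2$. By the theorem of Faddeev (1956), a symmetric function on probability vectors with these two properties is a multiple of $\operatorname{Ent}$. Thus $\eta=\operatorname{Ent}/q$ for some $q\in[1,\infty]$.

Now define $D_t$ by (15) for all $t\in\Delta^n_{++}$. By Lemma 9(iii), $D_t*D_u=D_{(t+u)/2}$ still holds. So $t\mapsto f_c(D_t)$ is midpoint affine and locally bounded, and hence affine. It dominates the smooth function

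$$t\mapsto\log\gamma_{D_t}(x)=\sum_jt_j\log\big(x_j/t_j^{1/q}\big),$$

with equality at $t=\pi$, because $D_\pi$ is tangent at $c$. It is therefore the tangent plane at $\pi$, which gives $f_c(D_t)=-\sum_jt_j\log w_j(c)$. Since $E^c=D_\pi/\prod_jw_j(c)^{\pi_j}$, formula (14) follows from (13). $\blacksquare$

**Lemma 13** *For every $S\in\mathcal K^n$, the value $f_c(S)$ depends on $c$ only through $w(c)$.*

**Proof** Fix $w>0$. Any two contact elements with $w(c)=w$ are joined by a curve

$$c(\tau)=(x(\tau),\pi(\tau)),\qquad x(\tau)=\pi(\tau)^{1/q}/w,\qquad0\le\tau\le1,$$

where $\pi(\tau)\in\Delta^n_{++}$ is affine in $\tau$. We show that $\Phi(\tau):=f_{c(\tau)}(S)$ has derivative zero everywhere.

*Step 1: a product involving $S$ can be made tangent at $c(\tau)$.* Choose $\delta>0$ so that the closed $\delta$-balls $B_\tau$ about $\pi(\tau)$, in the affine hull of the simplex, lie in a compact subset of $\Delta^n_{++}$. For $\rho\in B_\tau$, let $U_l(\tau,\rho)$ be the product of one copy of $S$ and $2^l-1$ copies of $E^{(x(\tau),\rho)}$.

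If $l\to\infty$ and $(\tau_l,\rho_l)\to(\tau,\rho)$, then $U_l(\tau_l,\rho_l)\to E:=E^{(x(\tau),\rho)}$. Indeed, the first inequality in (10) bounds the lower limit of the gauges at $z$ from below by $\gamma_E(z)$. The second bounds their upper limit by $\langle u,z\rangle/\sigma_E(u)$ for each $u>0$, and (2) applies.

We have $\Pi_E(x(\tau))=\{\rho\}$, and $\Pi$ has closed graph. By compactness, we can therefore fix $l$ so that $\Pi_{U_l(\tau,\rho)}(x(\tau))$ lies within distance $\delta$ of $\rho$, for all $\tau$ and all $\rho\in B_\tau$. The set-valued map

$$\rho\longmapsto\pi(\tau)+\rho-\Pi_{U_l(\tau,\rho)}(x(\tau))$$

then sends $B_\tau$ into itself. Its values are nonempty, compact and convex, and its graph is closed by Lemma 9(iii). Kakutani's theorem gives a fixed point $\rho_\tau$. This means that $U_\tau:=U_l(\tau,\rho_\tau)$ is tangent at $c(\tau)$.

*Step 2: a further product removes corners.* Suppose $q<\infty$, let $U$ be tangent at $c=(x,\pi)$, and put $V=U*E^c$. We claim that $\Pi_V(x)=\{\pi\}$.

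This convex set contains $\pi$. If it contains another point, then it contains some $\tilde\pi\ne\pi$ with $\tilde\pi>0$. Put $\tilde c=(x,\tilde\pi)$. Since $\psi\circ\exp$ is convex and strictly increasing, (14) gives

$$f_{\tilde c}(E^c)\ge\psi\Big(\exp\Big(\frac1q\sum_j\pi_j\log\frac{\pi_j}{\tilde\pi_j}\Big)\Big)>\psi(1)=f_c(E^c).$$

Also $f_{\tilde c}(U)\ge\psi(\gamma_U(x))=f_c(U)$. Hence $f_{\tilde c}(V)>f_c(V)$. But $V$ is tangent at both $c$ and $\tilde c$, so both values equal $\psi(\gamma_V(x))$. This contradiction proves the claim.

*Step 3: the derivative vanishes.* Put $V_\tau:=U_\tau*E^{c(\tau)}$, which is tangent at $c(\tau)$. Every factor of $V_\tau$ other than $S$ is one of the sets in Lemma 12. By (14), the functionals $f_{c(\xi)}$ and $f_{c(\tau)}$ agree on those factors. Consequently, for $\xi,\tau\in[0,1]$,

$$2^{-l-1}\big(\Phi(\xi)-\Phi(\tau)\big)=f_{c(\xi)}(V_\tau)-f_{c(\tau)}(V_\tau)\ge\psi\big(\gamma_{V_\tau}(x(\xi))\big)-\psi\big(\gamma_{V_\tau}(x(\tau))\big).\tag{16}$$

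If $q=\infty$, then $x(\tau)$ is constant and the right side is zero. Exchanging $\xi$ and $\tau$ finishes the proof in that case.

Let $q<\infty$, and choose $\hat\pi\in\Pi_{V_\tau}(x(\xi))$. Then $\hat\pi\to\pi(\tau_0)$ as $\xi,\tau\to\tau_0$. To see this, pass to a subsequence along which $\rho_\tau$ and $\hat\pi$ converge. By Lemma 9(iii), $U_\tau$ converges to some $U\in\mathcal K^n$, and $V_\tau\to U*E^{c(\tau_0)}$. The closed graph property shows that $U$ is tangent at $c(\tau_0)$. Together with Step 2, it also identifies the limit of $\hat\pi$.

The derivative $\dot\pi$ of $\pi(\tau)$ satisfies $\sum_j\dot\pi_j=0$. Hence, as $\xi,\tau\to\tau_0$,

$$\frac{\gamma_{V_\tau}(x(\tau))}{\gamma_{V_\tau}(x(\xi))}\le\sum_j\hat\pi_j\frac{x_j(\tau)}{x_j(\xi)}=1+\frac{\tau-\xi}{q}\sum_j\frac{\hat\pi_j}{\pi_j(\xi)}\dot\pi_j+O(|\tau-\xi|^2)=1+o(|\tau-\xi|).$$

The gauge values here stay in a compact subset of $(0,\infty)$, by Lemma 9(iii) and compactness of the parameter set. Thus (16) gives $\Phi(\xi)-\Phi(\tau)\ge-o(|\xi-\tau|)$. Using this once with $\tau=\tau_0$ and once with $\xi=\tau_0$ shows that $\Phi'(\tau_0)=0$. Since $\tau_0$ was arbitrary, $\Phi$ is constant. $\blacksquare$

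**Proof (Theorem 6)** The operation $*_{q,s}$ is natural and commutative, and it is medial by the composition rule in Theorem 2. Multiplication by $\kappa$ preserves these properties. Since $P_s\le P_q$, formula (4) gives $\nu(1,1)=1$ for $*_{q,s}$, so $S*_{q,s}S=S$. Hence $\kappa$ is determined by the operation, and (9) then determines $q$ and $s$.

Conversely, let $*$ be natural, commutative and medial. After multiplication by a constant we may assume $\nu(1,1)=1$. Lemma 10 gives $\nu=P_k$. If $k=\pm\infty$, Lemma 9(ii) identifies $*$ with $*_{1,1}$ or $*_{\infty,-\infty}$. Conjugation replaces $k$ by $-k$, and by (7) it permutes the $(q,s)$-means. We may therefore assume $0\le k<\infty$.

Take $q$ and $s$ from Lemma 12. The contact elements with $w(c)=w$ have points $\pi^{1/q}/w$ and normals $w\pi^{1/q'}$, where $\pi$ ranges over $\Delta^n_{++}$. Monotonicity and homogeneity give

$$\sup_\pi\gamma_S(\pi^{1/q}/w)=\sup\{\gamma_S(x):x\ge0,\ \|wx\|_q\le1\}=1/\sigma^q_S(w).$$

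Together with the minimax theorem, they also give

$$\sup_\pi\sigma_S(w\pi^{1/q'})=\sup\{\sigma_S(p):p\ge0,\ \|p/w\|_{q'}\le1\}=\sigma^q_S(w).$$

By Lemma 13, the single number $f_c(S)$ satisfies the bounds in (11) for all these contact elements. Therefore

$$f_c(S)=\psi\big(1/\sigma^q_S(w(c))\big).$$

Now (8) shows that $f_c(S*_{q,s}T)=\frac12(f_c(S)+f_c(T))=f_c(S*T)$ for every $c$. By (12), the two sets are equal. $\blacksquare$

**Proof (Corollary 7)** The projections are natural and associative. So are the listed sums, by the composition rule in Theorem 2.

Conversely, let $*$ be natural and associative. By monotonicity and homogeneity, $\nu$ extends continuously to $[0,\infty)^2$, and the extension is associative. We use a theorem of Pearson (1966), stated in Gardner et al. (2013, Proposition 3.2). It says that a nonzero, continuous, 1-homogeneous, associative map $[0,\infty)^2\to[0,\infty)$ is either a projection or equals $\|\cdot\|_k$ on positive arguments, for some $k\in[-\infty,\infty]\setminus\{0\}$.

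Lemma 9(ii) handles the projections and $k=\pm\infty$. By (6), conjugation preserves the list in the corollary, so we may assume $0<k<\infty$.

Writing exponents for repeated products, associativity gives

$$(S*T)^{N+1}=S*(T*S)^N*T.$$

By Lemma 9(i), the left side has gauge $(N+1)^{1/k}\gamma_{S*T}$, and the right side has gauge at least $N^{1/k}\gamma_{T*S}$. Letting $N\to\infty$ and then exchanging $S$ and $T$ shows that $*$ is commutative. It is therefore medial.

By Theorem 6, $*$ is a multiple of some $*_{q,s}$. Formula (8) in dimension one shows that $s\ne0$ and $1/k=1/s-1/q$. The sum $\oplus_{\|\cdot\|_q,\|\cdot\|_s}$ is also a multiple of $*_{q,s}$, and its scalar function at $(1,1)$ is $2^{1/s-1/q}=\nu(1,1)$. The two operations coincide. $\blacksquare$

**Proof (Corollary 8)** By (7), conjugation sends the triple $(\kappa,q,s)$ of Theorem 6 to $(1/\kappa,q',s')$. Its only fixed point is $(1,2,0)$. The displayed formula is (3) for these parameters. $\blacksquare$
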